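# Minimum width for universal approximation using a fixed finite set of weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of width $\max\{d_x,d_y,2\}$ with a non-affine analytic activation function are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$. The known constructions use weights whose magnitude and precision diverge as the error tends to zero. We prove that only the depth has to grow. Let $\sigma$ be analytic and non-affine on some interval. Then there is a number of bits, depending only on $\sigma$, such that networks of width $\max\{d_x,d_y,2\}$ whose weights and biases all have that many bits approximate every $L^p$ function with values in $[0,1]^{d_y}$. These networks are also efficient. They simulate Boolean circuits, and standard real-weight networks of any width, with polynomial overhead. They approximate $s$-Hölder functions with depth $\varepsilon^{-d_x/s}$ up to logarithmic factors, and this exponent is optimal.

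## 1 Introduction

A neural network has three basic resources: its width, its depth, and the number of bits in each weight. The classical approximation theorems fix the depth and let the width grow (Cybenko, 1989; Leshno et al., 1993). The theory of minimum width fixes the width instead. For $L^p$ approximation, Shin et al. (2025) proved that width $\max\{d_x,d_y,2\}$ suffices for every *squashable* activation function, a class that contains all non-affine analytic functions.

In these theorems, however, depth is not the only resource that grows. With a smooth activation function, a value is carried through a layer by the formula

$$x\approx\frac{\sigma(z+\delta x)-\sigma(z)}{\delta\,\sigma'(z)},\qquad \delta\to0 .$$

This needs weights of size $1/\delta$, and cancellations of matching accuracy. A network stored in a fixed number format has neither. Only finitely many layers are available to it, each with a fixed nonlinear distortion. At the minimum width there is also no spare neuron with which to cancel that distortion.

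We show that fixing the number format costs no width at all, and only polynomially in depth.

### 1.1 Related works

**Table 1.** Universal approximation with restricted width or restricted weights.

| Reference | Activation | Width | Weights | Depth bound |
|---|---|---|---|---|
| Cai (2023); Kim et al. (2024) | ReLU and variants | $\max\{d_x,d_y,2\}$ | real | none |
| Shin et al. (2025) | squashable | $\max\{d_x,d_y,2\}$ | real | none |
| Vardi et al. (2022), $d_y=1$ | ReLU | $\max\{5d_x,10\}$ | real, in $[-2,2]$ | polynomial overhead |
| Hernández and Zuazua (2026) | ReLU | $\max\{d_x,d_y\}+1$ | a set growing with $1/\varepsilon$ | $O(\varepsilon^{-d_x})$ on $W^{1,p}$ |
| **Theorems 1 and 2** | analytic, non-affine on an interval | $\max\{d_x,d_y,2\}$ | **one fixed finite set** | polynomial overhead |

**Minimum width.** The subject began with Lu et al. (2017) and Hanin and Sellke (2017). Kidger and Lyons (2020) treated general activation functions through the formula above. Park et al. (2021) obtained the first exact values with an encoder–decoder scheme. The exact $L^p$ results on the cube are listed in Table 1. For ReLU, Vardi et al. (2022) also obtained polynomial overhead at width $\max\{d_x+2,10\}$ with unbounded weights.

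**Restricted weights.** Bounded weights suffice for suitable activation functions if the width may grow (Stinchcombe and White, 1990). Finite weight sets have been studied for ReLU (Ding et al., 2019; Ou et al., 2024), and for ReLU and the square function with growing width (Güntürk and Li, 2021). ReLU is the identity on a half-line, so a weight can be factored exactly over several layers. The sigmoid, tanh and GELU have no such property. Park et al. (2024) allow general activation functions in fixed-point arithmetic, with a finite domain and unrestricted width. The closest result in spirit is that of Cai (2024), who constructs a special finite set of flow maps whose compositions are universal. To our knowledge, it was not known for the sigmoid or tanh that a fixed finite set of weights is universal at any fixed width.

**Borrowed ideas.** We use the encoder–decoder scheme of Park et al. (2021), and we store many bits in one neuron as in Vardi et al. (2022). From Shin et al. (2025) we take two devices: conjugating a scalar nonlinearity into a shear, and iterating a sigmoidal map to sharpen a step. Approximation by compositions of Hénon-like maps appears in Turaev (2003). Lemma 5(b) is the covering argument behind blenders (Bonatti and Díaz, 1996), and Lemma 10 uses matching pursuit (Mallat and Zhang, 1993). Theorem 2 is an analogue of the Solovay–Kitaev theorem for quantum gates (see Dawson and Nielsen, 2006), although the proofs are unrelated.

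### 1.2 Summary of contributions

Let $\sigma$ be analytic and non-affine on some interval. We prove the following for every sufficiently fine finite set of weights. The required fineness does not depend on the dimensions, the target or the error.

- Width $\max\{d_x,d_y,2\}$ suffices for universal approximation, even when the first and last layers are quantized too (Theorem 1).
- At this width, a Boolean computation with $T$ steps and $m$ bits of memory is simulated with depth nearly linear in $T$ and polynomial in $m$ (Theorem 2). Consequently, wide real-weight networks are simulated with polynomial overhead (Corollary 3).
- On Hölder classes these networks need, up to logarithmic factors, no more parameters than quantized networks of any other width (Corollary 4).

### 1.3 Organization

Section 2 fixes the setting and Section 3 states the results. Section 4 proves Theorem 2 from a few lemmas, and Section 5 concludes. The remaining proofs are in the appendices.

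## 2 Problem setup and notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal B(r)$ for the closed ball of radius $r$ about $0\in\mathbb R^2$. The identity map is $\iota$, and $f^k$ is the $k$-th iterate of $f$. Throughout, $1\le p<\infty$. Unless stated otherwise, constants $C$ and the constants in $O(\cdot)$ depend only on $\sigma$. We write $\operatorname{poly}(K)$ for a bound of the form $CK^C$.

### 2.1 Quantized networks

A $\sigma$ network of depth $L$ is a map

$$f=t_L\circ\sigma\circ t_{L-1}\circ\cdots\circ\sigma\circ t_1 ,$$

where the $t_j$ are affine and $\sigma$ acts coordinatewise. Its width is the largest hidden dimension. An *alphabet* is a finite set $\mathbb A\subset\mathbb R$. The network is *over $\mathbb A$* if every weight and bias of $t_1,\dots,t_L$ lies in $\mathbb A$.

Only the parameters are quantized, and the network is evaluated exactly. If the hidden values also came from a fixed finite set, a network of fixed width could take only boundedly many values.

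If $\sigma$ is bounded, networks over $\mathbb A$ of a given width are uniformly bounded, so targets must be normalized. Let $w_{\sigma,\mathbb A}$ be the least $w$ such that every measurable $f^*:[0,1]^{d_x}\to[0,1]^{d_y}$ is an $L^p$ limit of $\sigma$ networks over $\mathbb A$ of width at most $w$.

### 2.2 Boolean computations

A *Boolean computation* $\mathsf P$ has a precision $n$, a memory of $m\ge n\max\{d_x,d_y\}$ bits, and a list of $T\ge1$ steps. The memory initially holds the first $n$ binary digits of each coordinate of $x\in[0,1)^{d_x}$, followed by zeros. Each step overwrites one specified bit with a Boolean function of two specified bits. At the end, the first $nd_y$ bits are read as a point $f_{\mathsf P}(x)\in[0,1)^{d_y}$.

Circuits consist of NAND gates, and their size includes their inputs and outputs. A circuit of size $S$ gives a Boolean computation with $T,m=O(S)$. We use the standard fact that $n$-bit arithmetic, and evaluation of $\arcsin$ on $[-0.9,0.9]$ to $n$ bits, have circuits of size $\operatorname{poly}(n)$.

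## 3 Main results

### 3.1 Curved activation functions and fine alphabets

**Definition 1.** A function $\sigma:\mathbb R\to\mathbb R$ is *curved* if it is real-analytic and non-affine on some open interval.

Nothing is assumed outside that interval. The sigmoid, tanh, softplus, GELU, SiLU, Mish, ELU, SELU, HardSwish, $\sin$, $\exp$ and all non-affine polynomials are curved. Piecewise linear functions are not.

**Definition 2.** An alphabet $\mathbb A$ is *$q$-fine* if $0\in\mathbb A$ and every point of $[-2^q,2^q]$ is within $2^{-q}$ of $\mathbb A$.

The basic example is the fixed-point format $2^{-q}\mathbb Z\cap[-2^q,2^q]$, but no arithmetic structure is required.

### 3.2 Minimum width over a fixed alphabet

**Theorem 1.** *For every curved $\sigma$ there is $q\in\mathbb N$ such that, for every $q$-fine alphabet $\mathbb A$ and all $d_x,d_y,p$,*

$$\max\{d_x,d_y\}\le w_{\sigma,\mathbb A}\le\max\{d_x,d_y,2\}.$$

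*In particular, $w_{\sigma,\mathbb A}=\max\{d_x,d_y\}$ unless $d_x=d_y=1$. In that case $w_{\sigma,\mathbb A}=2$ whenever $\sigma$ is monotone.*

The upper bound follows from a quantitative statement.

**Theorem 2.** *For every curved $\sigma$ there is $q\in\mathbb N$ with the following property. Let $\mathbb A$ be $q$-fine, let $\mathsf P$ be a Boolean computation with $T$ steps and $m$ bits of memory, and let $0<\eta<1/2$. Then there is a $\sigma$ network $f$ over $\mathbb A$ of width $\max\{d_x,d_y,2\}$ and depth at most*

$$T\cdot\operatorname{poly}\big(m+\log(T/\eta)\big)$$

*such that $f([0,1]^{d_x})\subset[-3,3]^{d_y}$, and $\|f(x)-f_{\mathsf P}(x)\|_\infty\le\eta$ outside a set of measure at most $\eta$.*

In particular,

$$\|f-f_{\mathsf P}\|_{L^p}^p\le d_y(\eta^p+4^p\eta).\tag{1}$$

*Proof of Theorem 1.* Every step function on a dyadic grid with dyadic values in $[0,1)^{d_y}$ has the form $f_{\mathsf P}$. These functions are dense among the targets, so (1) gives the upper bound.

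If a width suffices over $\mathbb A$, rescaling the last layer shows that real-weight networks of that width are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$. Such density requires width at least $\max\{d_x,d_y\}$ for every $\sigma$, and at least $2$ for monotone $\sigma$ (Kim et al., 2024, Lemmas 21 and 22; see also Shin et al., 2025). ∎

### 3.3 Depth at the minimum width

Call an activation function *standard* if it is Lipschitz and can be evaluated within $2^{-k}$ on $[-2^k,2^k]$ in time polynomial in $k$. Examples are ReLU, the sigmoid, tanh and GELU. In the two corollaries, $\sigma$ and $\mathbb A$ are as in Theorem 2.

**Corollary 3.** *Let $g:[0,1]^{d_x}\to[0,1]^{d_y}$ be a network of any width with a standard activation function. Suppose that it has $W$ real parameters, each of magnitude at most $2^W$. For $0<\varepsilon<1/2$, some $\sigma$ network over $\mathbb A$ of width $\max\{d_x,d_y,2\}$ and depth $\operatorname{poly}(W+\log(1/\varepsilon))$ is within $\varepsilon$ of $g$ in $L^p$. The polynomial depends only on $p$ and the two activation functions.*

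**Corollary 4.** *Fix $s>0$, and consider the maps $[0,1]^{d_x}\to[0,1]^{d_y}$ whose coordinates have $s$-Hölder norm at most one. Let $L(\varepsilon)$ be the least depth bound under which $\sigma$ networks over $\mathbb A$ of width $\max\{d_x,d_y,2\}$ approximate all of them within $\varepsilon$ in $L^p$. For small $\varepsilon$,*

$$c\,\varepsilon^{-d_x/s}\le L(\varepsilon)\le C\,\varepsilon^{-d_x/s}\log^C(1/\varepsilon).$$

*Moreover, networks over $\mathbb A$ of arbitrary width need at least $c\,\varepsilon^{-d_x/s}$ parameters for this task. Here $c,C>0$ may depend on everything except $\varepsilon$.*

Both corollaries are proved in Appendix D.

## 4 Proof of Theorem 2

The proof has three ingredients.

1. We shrink the data to a tiny cluster and describe it in a moving affine coordinate system. Rounding a weight then changes the coordinate system and does not damage the data.
2. In these coordinates each layer adds a small quadratic term, which we control only roughly. A greedy sum of such terms is exponentially accurate, and this suffices to run any circuit.
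3. The final coordinate system is not under our control, and it depends on the whole computation, including any attempt to correct for it. We therefore leave some layers of one neuron unspecified, build everything else, and only then use those layers to write in the correction as data.

### 4.1 Local coordinates

Choose $z$ in the interval of Definition 1 with $\sigma'(z)\sigma''(z)\ne0$, and put

$$\psi(x)=\frac{\sigma(z+\rho x)-\sigma(z)}{\rho\,\sigma'(z)} .$$

Fix $\rho>0$ so small that $\psi$ is holomorphic near the disc $|x|\le20$ and satisfies $|\psi''|,|\psi'''|\le\theta:=10^{-4}$ there. Then $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)\neq0$.

A neuron *holds* $x$ if its pre-activation is $z+\rho x$. A layer with weight matrix $V_0$ and bias $b$ acts on held values by

$$x\mapsto V\psi(x)+\beta,\qquad V=\sigma'(z)V_0,\qquad \beta=\big(b-z\mathbf 1+\sigma(z)V_0\mathbf 1\big)/\rho .$$

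A *word* is a composition of such layers over $\mathbb A$ on one or two neurons. Since $0\in\mathbb A$, words of equal length on disjoint sets of neurons can run in parallel.

**Definition 3.** A function $P$ is *tame* if it is holomorphic near the disc $|x|\le4$, is real on the real axis, and satisfies $|P(x)-x|\le1/10$ on that disc.

By Cauchy's estimates, a tame $P$ has $|P'-1|\le1/5$ on $[-3.5,3.5]$. On this interval it is determined within $2^{-n}$ by $O(n)$ Taylor coefficients, each rounded to $O(n)$ bits. We call these $O(n^2)$ bits a *description* of $P$. Given a description, one circuit of size $\operatorname{poly}(n)$, independent of $P$, computes $P^{-1}$ on $[-3.3,3.3]$ within $O(2^{-n})$ by bisection.

Let $\tau\in(0,1/100]$ be the constant chosen in Appendix B, which depends only on $\psi$. We take $q$ so large that every $q$-fine alphabet has the following two properties.

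**(R1)** For any $1\times1$ or $2\times2$ matrix $V^*$ with $\|V^*\|\le8$, the weights can be chosen so that $\|V-V^*\|\le\tau/8$. After that, for any $\beta^*$ with $\|\beta^*\|_\infty\le8$, the biases can be chosen so that $\|\beta-\beta^*\|_\infty\le\tau$.

**(R2)** The input layer can make a neuron hold $P_{\rm in}(x_i)$, and the output layer can turn a held value $x$ into $P_{\rm out}(x)$, where $P_{\rm in}$ and $P_{\rm out}$ are tame.

For (R2), round the parameters that would give $P_{\rm in}=\iota$ and $P_{\rm out}=\psi$. We use no other property of $\mathbb A$.

**Definition 4.** A *frame* is an invertible affine map $\phi(\xi)=c+M\xi$ of $\mathbb R$ or $\mathbb R^2$. It *follows* an invertible matrix $N$ if

$$\|c\|_\infty\le\tau\quad\text{and}\quad\|MN^{-1}-I\|\le\tau .$$

It has *height* $h$ if it follows $2^{-h}I$.

When the neurons hold $\phi(\xi)$, we regard $\xi$ as the data. The next lemma, proved in Appendix A, lists what we need from a single neuron.

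**Lemma 5.**

*(a) Let $h,h'\ge0$ and $L\ge\max\{1,|h-h'|\}$ be integers, and let $\phi$ be a scalar frame of height $h$. There are a word $F$ of length $L$ and a frame $\phi'$ of height $h'$ such that $P=\phi'^{-1}\circ F\circ\phi$ is tame. If $h'=0$, then $F\circ\phi$ is also tame. If $h'=h$, then $|P(\xi)-\xi|\le2^{-h/2}$ for $|\xi|\le2^{h/4}$.*

*(b) For every $t\in[-2,2]$ and $L\ge1$, some word of length $L$ is a constant function with value within $3(2/3)^{L-1}$ of $t$.*

Taking $\phi=\iota$ and $h=h'=0$ in (a) gives a tame word of every length. We call it an *idle word*.

### 4.2 Reduction to two neurons

The main step is the construction of a two-neuron block.

**Lemma 6.** *For $K,S\in\mathbb N$ there is $L_0\le\operatorname{poly}(K+S)$ with the following property. Let*

$$\mathsf C:2^{-K}\mathbb Z^2\cap[-4,4]^2\to[-5/4,5/4]^2$$

*be computed in binary by a circuit of size at most $S$. Let $\mu$ be a Borel probability measure on $[-3,3]^2$. Then some two-neuron word $F$ of length exactly $L_0$ satisfies:*

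- *$F([-3,3]^2)\subset[-5/2,5/2]^2$;*
- *for every $x$ outside a set of $\mu$-measure at most $2^{-K}$, there is a grid point $\hat x$ with $\|\hat x-x\|_\infty\le2^{-K}$ and $|F(x)-\mathsf C(\hat x)|\le2^{-K}$.*

*Proof of Theorem 2.* Put $w=\max\{d_x,d_y,2\}$ and

$$K=m+\lceil\log_2((T+2w)/\eta)\rceil+10 .$$

Pad the input and output with zeros to dimension $w$. After the input layer, neuron $i$ holds $P_{\rm in}(x_i)$. We encode a memory state $(b_j)$ by the number $\sum_jb_j2^{-j}$, kept in neuron 1. The network consists of the following blocks.

1. For $i=2,\dots,w$, a block on neurons $(1,i)$ adds the first $n$ digits of $x_i$ to the memory. The first of these blocks reads both $x_1$ and $x_2$.
2. Next, $T$ blocks on neurons $(1,2)$ each perform one step of $\mathsf P$.
3. For $i=w,\dots,2$, a block on neurons $(1,i)$ writes output $i$ into neuron $i$ and keeps the memory in neuron 1. The last of these blocks writes both outputs 1 and 2.

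During each maximal stretch in which a neuron is not used by a block, it runs one idle word.

The circuits compensate for all tame distortions. A reading circuit inverts the preceding idle word and $P_{\rm in}$. A writing circuit replaces the desired output $y_i$ by $(P_{\rm out}\circ P)^{-1}(y_i)\in[-0.2,1.2]$, computed within $2^{-K}$. Here $P$ is the idle word that follows, or $\iota$ if there is none. The memory is recovered by rounding to a multiple of $2^{-m}$. All circuit outputs are clipped to $[-5/4,5/4]$.

These circuits have size at most some $S\le\operatorname{poly}(K)$, whatever the tame maps are. We can therefore fix $L_0$ first, then the idle words, and then the circuits. Finally we choose the blocks from first to last by Lemma 6. For each block, $\mu$ is the law of the two values entering it when $x$ is uniform on the cube.

On every input, the values entering a block or the output layer lie in $[-2.6,2.6]$. Hence Lemma 6 applies and $\|f(x)\|_\infty\le3$.

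Discard the inputs on which some block fails, and those with a coordinate within $2^{2-K}$ of $2^{-n}\mathbb Z$. They have measure at most

$$(T+2w)2^{-K}+w2^{n+3-K}\le\eta .$$

On the remaining inputs every digit and every memory state is recovered correctly, and the output error is at most $2^{2-K}\le\eta$. The depth is at most $(T+2w)L_0+2$, and $w\le2m$. ∎

### 4.3 Programs in the plane

To prove Lemma 6, we describe computations by maps of $\mathbb R^2$. For $g:\mathbb R\to\mathbb R$, define the shear

$$\mathsf S_g(x,y)=(x,\;y+g(x)).$$

**Definition 5.** A *$g$-program* is a composition of *instructions*, each of which is $\mathsf S_g$ or an affine map of $\mathbb R^2$, possibly singular. It has *size at most $K$* if it has at most $K$ instructions and all their coefficients have magnitude at most $2^K$.

We use *square*, *sine* and *bit* programs. For these, $g(x)$ is $x^2$, $\sin x$ and $\operatorname{bit}(x):=\lfloor x\rfloor\bmod2$, respectively. A sine program of size $K$ is globally $2^{O(K^2)}$-Lipschitz. An input of a bit program is *$K$-safe* if every resulting argument of $\operatorname{bit}$ is at distance at least $2^{-K}$ from $\mathbb Z$.

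If $|a|,|b|,|b|^{-1},|c|\le2^K$, then $(x,y)\mapsto(x,y+a\,g(bx+c))$ is a $g$-program of size $O(K)$. For $|a|\ge1$, conjugate $\mathsf S_g$ by $(x,y)\mapsto(bx+c,y/a)$. For $|a|<1$, write $a=(a+2)-2$. We call these maps shears too, and likewise with the coordinates exchanged.

The next two lemmas are proved in Appendices B and C.

**Lemma 7.** *For each $K$ there is $h_0\le\operatorname{poly}(K)$ with the following property. Let $\Pi$ be a sine program of size at most $K$, and let $\phi$ be a frame of height $h\ge h_0$. Then there are a word $F$ of length $O(h^3)$ and a frame $\phi'$ of height $h$ such that*

$$|\phi'^{-1}\circ F\circ\phi-\Pi|\le2^{-K}\quad\text{on }\mathcal B(2^K).$$

**Lemma 8.** *For every bit program of size at most $K$, some sine program of size $\operatorname{poly}(K)$ is within $2^{-K}$ of it at all $K$-safe points of $\mathcal B(2^K)$.*

Lemma 7 does not let us prescribe $\phi'$. Its center is known in advance only within $\tau$, while the data has scale $2^{-h}$. The proof of Lemma 6 has to overcome this.

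### 4.4 Proof of Lemma 6

In this proof $n=K+10$, and poly means $\operatorname{poly}(K+S)$. We first construct two programs and then realize them.

**The encoder.** For $v\in[0,1)^2$ let

$$X=2^n\lfloor2^nv_1\rfloor+\lfloor2^nv_2\rfloor .$$

Call $v$ *good* if both $2^nv_i$ are at distance at least $2^{-K-2}$ from $\mathbb Z$.

Since $\lfloor2^nv_1\rfloor=\sum_{j=1}^n2^{n-j}\operatorname{bit}(2^jv_1)$, a sequence of $n$ shears replaces $v_2$ by $u=v_2+\lfloor2^nv_1\rfloor$. Map the state affinely to $(u,0)$. Another $2n$ shears write

$$X=\lfloor 2^nu\rfloor=\sum_{j=1-n}^{n}2^{n-j}\operatorname{bit}(2^ju)$$

into the second coordinate. We obtain a bit program $v\mapsto(X,0)$ of size $O(n)$, for which good points are $O(n)$-safe.

**The decoder.** In the finished block, the input $x$ will reach the encoder as

$$v_i=\big(\Phi(x_i)+\nu+4\big)/16 .\tag{2}$$

The output $\zeta$ of the decoder will leave the block as

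$$\Omega(\zeta)=\big(P_1((U\zeta)_1),\;P_2((U\zeta)_2)\big).\tag{3}$$

Here $\nu\in[0,1]$, the maps $\Phi,P_1,P_2$ are tame, and $\|U-I\|\le\tau$. Any such $\Omega$ is $2$-Lipschitz on $[-3,3]^2$, and its inverse maps $[-5/4,5/4]^2$ into $[-3/2,3/2]^2$.

These objects are not known yet, and $\Omega$ will depend on the decoder itself. The decoder therefore receives them as a second input. This input is an integer $A\in[0,2^\ell)$, with $\ell=O(n^2)$, which we call the *advice*. Its digits list $\nu$, $U$ and descriptions of $\Phi,P_1,P_2$, all to precision $2^{-Cn}$.

Consider the curve

$$\Gamma(Z)=2\big(\sin Z,\;\sin(2^n\sin Z)\big)\in[-2,2]^2 .$$

Given $\zeta\in[-3/2,3/2]^2$, choose $u\in2^{-n}(\arcsin(\zeta_2/2)+2\pi\mathbb Z)$ within $2\pi2^{-n}$ of $\zeta_1/2$. Then $|\Gamma(\arcsin u)-\zeta|\le4\pi2^{-n}$.

Consequently there is a circuit of size poly, depending only on $\mathsf C$ and $K$, that does the following whenever $A$ is correct. From $X$ it recovers each $\Phi(x_i)$ within $2^{5-n}$. It inverts $\Phi$ and rounds, obtaining a grid point $\hat x$ with $\|\hat x-x\|_\infty\le2^{-K}$. It then outputs a dyadic number $Z=Z(X,A)$ with

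$$|\Gamma(Z)-\Omega^{-1}(\mathsf C(\hat x))|\le20\cdot2^{-n}.\tag{4}$$

A bit program evaluates this circuit as follows. Map $(X,2^{-\ell}A)$ affinely to $(Y,0)$, where $Y=X+2^{2n}A$. Digit $j$ of the integer $Y$ equals $\operatorname{bit}(2^{-j}(Y+1/2))$. To evaluate a gate, use two shears to put the sum $y$ of its two input digits into the second coordinate. The NAND of these digits is $\operatorname{bit}(y/2+5/4)$. A third shear adds it to an unused digit of $Y$, and an affine map resets $y$ to zero. At the end, shears assemble $Z$ from its digits. This program has size poly, and all the inputs $(X,2^{-\ell}A)$ are poly-safe.

Apply Lemma 8 to it with error $2^{-3n}$, and append the sine program

$$(Z,y)\mapsto(Z,0)\mapsto(Z,\sin Z)\mapsto(\sin Z,0)\mapsto\Gamma(Z).$$

The result is a sine program $\Pi_{\rm dec}$ of size poly with

$$\Pi_{\rm dec}(\mathbb R^2)\subset[-2,2]^2,\qquad|\Pi_{\rm dec}(X,2^{-\ell}A)-\Gamma(Z(X,A))|\le2^{-n}.\tag{5}$$

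**Choice of precision.** Choose $\delta=2^{-\rm poly}$ so that moving the input of $\Pi_{\rm dec}$ by $10\delta$ moves its output by at most $2^{-n}$. Lemma 8 gives a sine program $\Pi_{\rm enc}$ of size poly that is within $\delta$ of $(X,0)$ at good points. It is bounded on $[0,1]^2$ by some $R$ with $1\le R\le2^{\rm poly}$.

Now fix $h\le\operatorname{poly}$ so large that

$$2^{h/4}\ge10R,\qquad2^{-h/2}\le\delta,\qquad3(2/3)^{h-1}\le\delta,$$

and that Lemma 7 applies at height $h$, with error $\delta$ on $\mathcal B(10R)$, to the following programs: $\Pi_{\rm dec}$, and $\xi\mapsto\Pi_{\rm enc}((\xi+(\nu+4)\mathbf 1)/16)$ for every $\nu\in[0,1]$. We may assume $\delta\le2^{-n}$.

**The word.** It has five stages.

*Stage 1: shrink.* On both neurons, run the word of Lemma 5(a) of length $h$ that starts from the frame $\iota$ and ends at height $h$. This defines the tame map $\Phi$. The data is now $(\Phi(x_1),\Phi(x_2))$, in a diagonal frame of height $h$.

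*Stage 2: encode.* For fixed $x$ and uniform $\nu\in[0,1]$, each $2^nv_i$ in (2) is uniform modulo one. So $v$ fails to be good with probability at most $2^{-K}$. By Fubini's theorem, we can fix $\nu$ so that $v$ is good outside a set of $\mu$-measure at most $2^{-K}$. Realize the corresponding encoder by Lemma 7.

Let $c+M\xi'$ be the resulting state. Neuron 1 holds $c_1+M_{11}X'$, where $X'=\xi'_1+(M_{12}/M_{11})\xi'_2$. Since $|M_{12}/M_{11}|\le1$, we have $|X'|\le4R$ on all inputs, and $|X'-X|\le4\delta$ when $v$ is good.

*Stage 3: leave a slot.* On neuron 1, run a word of length $2h$ from Lemma 5(a), starting from the frame $c_1+M_{11}(\cdot)$ and ending at height $h$. It changes $X'$ by at most $\delta$.

On neuron 2, leave the first $h$ layers unspecified. We will fill them with a constant word, whose value we call $t'\in[-3,3]$. In the remaining $h$ layers, run the word of Stage 1.

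The second data coordinate is now $\Phi(t')$. The resulting diagonal frame has height $h$ and *does not depend on how the slot is filled*.

*Stage 4: decode.* Starting from this frame, realize $\Pi_{\rm dec}$ on $\mathcal B(10R)$ by Lemma 7. The data $\zeta$ is then within $\delta$ of $[-2,2]^2$. Neuron $i$ holds $c'_i+2^{-h}(U\zeta)_i$ for some $c'$ and $U$ with $\|c'\|_\infty\le\tau$ and $\|U-I\|\le\tau$.

*Stage 5: expand.* Stages 1–4 have total length $O(h^3)$. Set $L_0=Ch^3$ with $C$ so large that at least $h$ layers remain. Use them to bring each scalar frame $c'_i+2^{-h}(\cdot)$ to height $0$ by Lemma 5(a). The neurons now hold $\Omega(\zeta)$, with $\Omega$ of the form (3).

**Filling the slot.** The objects $\nu,\Phi,U,P_1,P_2$ have all been determined without reference to the slot. Let $A$ be the advice that describes them. By Lemma 5(b), fill the slot so that $t'$ is within $\delta$ of $\Phi^{-1}(2^{-\ell}A)$.

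On every input, $\Omega(\zeta)\in[-5/2,5/2]^2$. When $v$ is good, the data entering Stage 4 is within $10\delta$ of $(X,2^{-\ell}A)$. By (4) and (5),

$$|\zeta-\Omega^{-1}(\mathsf C(\hat x))|\le23\cdot2^{-n}.$$

Hence $|F(x)-\mathsf C(\hat x)|\le46\cdot2^{-n}\le2^{-K}$. ∎

## 5 Conclusion

For every activation function with a non-affine analytic piece, one finite set of weights gives universal approximation at width $\max\{d_x,d_y,2\}$ in all dimensions. The depth is polynomial in the Boolean complexity of the target, and is optimal up to logarithms on Hölder classes. The large and finely tuned weights of earlier constructions are therefore not needed.

We have not optimized $q$ or the degrees of the polynomials, and the construction relies on hidden values of growing precision. Two questions remain open: the corresponding minimum width in the uniform norm, and whether width one can suffice over a fixed alphabet for the usual non-monotone activation functions.

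## References

- C. Bonatti and L. J. Díaz. Persistent nonhyperbolic transitive diffeomorphisms. *Annals of Mathematics*, 1996.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- Y. Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. *ICML*, 2024.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.
- C. Dawson and M. Nielsen. The Solovay–Kitaev algorithm. *Quantum Information and Computation*, 2006.
- Y. Ding, J. Liu, J. Xiong and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. *ICLR*, 2019.
- C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
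- M. Hernández and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. *NeurIPS*, 2017.
- S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 1993.
- W. Ou, P. Schenkel and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
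- Y. Park, S. Park and G. Hwang. On expressive power of quantized neural networks under fixed-point arithmetic. arXiv:2409.00297, 2024.
- J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
- M. Stinchcombe and H. White. Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *IJCNN*, 1990.
- D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 2003.
- G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

## Appendix A. Moving frames

### A.1 Following a path

For a frame $\phi(\xi)=c+M\xi$, define

$$E_\phi(\xi)=M^{-1}r_c(M\xi),\qquad r_c(y)_i=\frac{\psi(c_i+y_i)-\psi(c_i)}{\psi'(c_i)}-y_i .$$

The quadratic part of $E_\phi$ is

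$$\hat E_\phi(\xi)=M^{-1}\operatorname{diag}\!\Big(\frac{\psi''(c_i)}{2\psi'(c_i)}\Big)(M\xi)^2,$$

where the square is taken coordinatewise.

Suppose that $\|c\|_\infty\le2\tau$, $\|MN^{-1}-I\|\le\tau$ and $\|N\||\xi|\le10$. Taylor's theorem gives

$$|E_\phi(\xi)|\le2\theta\|N^{-1}\|\|N\|^2|\xi|^2,\qquad|E_\phi(\xi)-\hat E_\phi(\xi)|\le\|N^{-1}\|\|N\|^3|\xi|^3.\tag{6}$$

These bounds also hold for complex $\xi$.

A *path* is a sequence of invertible matrices $N_0,\dots,N_L$ with $\|N_{j+1}N_j^{-1}\|\le2$ and $\|N_jN_{j+1}^{-1}\|\le2$.

**Lemma 9.** *Let $N_0,\dots,N_L$ be a path. Let $\phi_0$ follow $N_0$, except that its center need only satisfy $\|c\|_\infty\le2\tau$. Then there are a word $F$ of length $L$ and frames $\phi_j$ following $N_j$, for $1\le j\le L$, such that*

$$\phi_L^{-1}\circ F\circ\phi_0=(\iota+E_{\phi_{L-1}})\circ\cdots\circ(\iota+E_{\phi_0}).$$

*Proof.* It suffices to take one step. Write $\phi_0(\xi)=c+M\xi$, and put

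$$D=\operatorname{diag}(\psi'(c_i)),\qquad V^*=N_1M^{-1}D^{-1}.$$

Both $V^*$ and its inverse have norm at most $8$. Use (R1) to choose $V$ near $V^*$, and then $\beta$ near $-V\psi(c)$. Set $c'=V\psi(c)+\beta$ and $M'=VDM$.

Then $\|c'\|_\infty\le\tau$, and $M'N_1^{-1}-I=(V-V^*)(V^*)^{-1}$ has norm at most $\tau$. So $\phi_1(\xi)=c'+M'\xi$ follows $N_1$. Finally, we have the exact identity

$$V\psi(c+M\xi)+\beta=c'+M'\big(\xi+E_{\phi_0}(\xi)\big).\qquad∎$$

### A.2 Proof of Lemma 5

(a) Apply Lemma 9 to the path

$$N_j=\max\{2^{-h-j},\,2^{-h'-(L-j)}\}.$$

It runs from $2^{-h}$ to $2^{-h'}$, and $\sum_jN_j\le2(2^{-h}+2^{-h'})\le4$.

Start from a complex $\xi$ with $|\xi|\le4$. By (6) and induction, the data stays in the disc of radius $5$ and moves by at most $50\theta\sum_jN_j\le0.02$. So $P$ is tame. If $h'=0$, applying $\phi'$ moves the result by at most $\tau(1+4.02)<0.06$. So $F\circ\phi$ is tame.

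If $h=h'$ and $|\xi|\le2^{h/4}$, the same induction in the disc of radius $2\cdot2^{h/4}$ bounds the displacement by $32\theta\,2^{-h/2}$.

(b) We choose the layers backwards, starting from $t_L=t$. Given $t_j\in[-2,2]$ with $j\ge2$, use (R1) to choose layer $j$ with $|V-1/2|\le\tau$ and $|\beta-t_j|\le\tau$. This layer is $2/3$-Lipschitz on $[-20,20]$, and it maps some $t_{j-1}\in[-1,1]$ to $t_j$.

Let layer 1 have weight zero and $|\beta|\le\tau$. Its constant output is within $3$ of $t_1$. By induction, the output of layer $j$ is within $3(2/3)^{j-1}$ of $t_j$. ∎

## Appendix B. Realizing square programs

Fix a height $h$. We say that a map $G$ can be *realized* on a set with error $\eta$ if, for every frame $\phi$ of height $h$, there are a word $F$ and a frame $\phi'$ of height $h$ with $|\phi'^{-1}\circ F\circ\phi-G|\le\eta$ on that set. Realizations can be concatenated.

We use the following perturbation estimate repeatedly.

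**(P)** Let $p_j=G_j(p_{j-1})$ for $1\le j\le k$. Suppose that, on the ball of radius $r$ about $p_{j-1}$, the map $G_j$ is $\Lambda$-Lipschitz and $|\tilde G_j-G_j|\le\eta$. If $\Lambda\ge2$ and $\eta\Lambda^k\le r$, then the orbit of $p_0$ under the $\tilde G_j$ stays within $\eta\Lambda^k$ of $(p_j)$.

This follows from the recursion $e_j\le\Lambda e_{j-1}+\eta$ for the errors.

### B.1 Choice of $\tau$

Let $\mathcal Q$ be the space of homogeneous quadratic maps $\mathbb R^2\to\mathbb R^2$, with a fixed inner product and its norm. For an invertible matrix $U$ with rows $\lambda_1,\lambda_2$, let $v_1,v_2$ be the columns of $U^{-1}$, and put

$$Q_U(\xi)=\tfrac12\psi''(0)\,U^{-1}(U\xi)^2=\tfrac12\psi''(0)\big(\lambda_1(\xi)^2v_1+\lambda_2(\xi)^2v_2\big).$$

Changing the sign of $\lambda_2$ changes the sign of the second term only. So the span of the $Q_U$ contains $\lambda(\xi)^2v$ whenever $\lambda(v)=1$. For fixed $\lambda\neq0$, such vectors $v$ span $\mathbb R^2$. Squares of linear forms span the quadratic forms. Hence the $Q_U$ span $\mathcal Q$.

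Moreover, $Q_{sU}=sQ_U$ for all $s\ne0$. We can thus choose a finite set $\mathcal U=-\mathcal U$ such that the $Q_U$ with $U\in\mathcal U$ have norm one and span $\mathcal Q$. By compactness there is $\gamma\in(0,1/2]$ with

$$\max_{U\in\mathcal U}\langle Q_U,Q\rangle\ge2\gamma\|Q\|\quad\text{for all }Q\in\mathcal Q.\tag{7}$$

Fix $\tau\le1/100$ so small that

$$\|\hat E_\phi-sQ_U\|\le\gamma s\quad\text{whenever }\phi\text{ follows }sU,\ \ s>0,\ \ U\in\mathcal U.\tag{8}$$

For $s=1$ this is possible by continuity. The general case follows because $\hat E_\phi$ is homogeneous of degree one in $M$.

### B.2 Small quadratic maps

**Lemma 10.** *If $Q\in\mathcal Q$ and $\|Q\|$ is below a fixed constant, then $\iota+Q$ can be realized on $\mathcal B(1)$ with error $O(\|Q\|^2+2^{-h})$ and length $O(h^2)$.*

*Proof.* Let $U\in\mathcal U$, and let $s\in[2^{-h},1]$ be a power of two. An *excursion* is the following path. Go from $2^{-h}I$ to $2^{-h}U$ along $2^{-h}$ times a fixed path from $I$ to $U$, which exists by polar decomposition. Double the matrix until it reaches $sU$, and then return the same way. The length is $O(h)$, all condition numbers are $O(1)$, and the norms of the matrices sum to $O(s)$.

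Follow an excursion using Lemma 9. The scalars multiplying $U$ sum to $3s-O(2^{-h})$. By (8), the quadratic parts along the excursion satisfy

$$\sum_j\hat E_{\phi_j}=3sZ+O(2^{-h})\quad\text{for some }Z\in\mathcal Q\text{ with }\|Z-Q_U\|\le\gamma .$$

We choose excursions greedily. Let $Q'$ be $Q$ minus the sum of all quadratic parts so far, and let $r=\|Q'\|$. Choose $U$ by (7) for $Q'$, and choose $s\in(\gamma r/24,\gamma r/12]$. Then $\langle Z,Q'\rangle\ge\gamma r$ and $\|Z\|\le2$, so

$$\|Q'-3sZ\|^2\le r^2-6s\gamma r+36s^2\le(1-\gamma^2/8)\,r^2 .$$

As long as $r\ge C2^{-h}$, this choice of $s$ is allowed and the excursion reduces $r$ by a fixed factor. After $O(h)$ excursions we reach $r=O(2^{-h})$. Since $r$ decreases geometrically, the whole path has $\sum_j\|N_j\|=O(\|Q\|)$.

By (6), a point $\xi\in\mathcal B(1)$ moves by $O(\|Q\|)$ in total, so it stays in $\mathcal B(2)$. On that ball, $\hat E_{\phi_j}$ is $O(\|N_j\|)$-Lipschitz and $|E_{\phi_j}-\hat E_{\phi_j}|=O(\|N_j\|^2)$. The final data is therefore

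$$\xi+\sum_j\hat E_{\phi_j}(\xi)+O(\|Q\|^2)=\xi+Q(\xi)+O(\|Q\|^2+2^{-h}).\qquad∎$$

### B.3 Square programs

**Lemma 11.** *Let $\Pi$ be a square program of size at most $K$. Let $\mathcal X$ be a set of inputs for which all states, including the input, lie in $\mathcal B(2^K)$. If $h\ge CK^2$, then $\Pi$ can be realized on $\mathcal X$ with error $2^{-K}$ and length $O(h^3)$.*

*Proof.* Put $R=2^{h/12}$.

*Affine instructions.* First let $G(\xi)=B\xi+b$ with $\|B\|,\|B^{-1}\|,|b|\le R$, and let $\xi\in\mathcal B(R)$. Holding $\xi$ in the frame $\phi$ is the same as holding $G(\xi)$ in the frame $\phi_0=\phi\circ G^{-1}$. The center of $\phi_0$ differs from that of $\phi$ by at most $2^{1-h}R^2\le\tau$. So Lemma 9 applies to $\phi_0$ with $N_0=2^{-h}B^{-1}$.

Write $B^{-1}=O\Sigma$ with $O$ orthogonal and $\Sigma$ positive definite, and put $J=\lceil\log_2R\rceil$. Continue the path through $2^{-h}\Sigma^{1-j/J}$ for $j=0,\dots,J$. It ends at $2^{-h}I$, and all its matrices satisfy $\|N\|\le2^{-h}R$ and $\|N^{-1}\|\le2^hR$.

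By (6), the data stays in $\mathcal B(3R^2)$ and moves by at most $18\theta\,2^{-h}R^7$ in each of the $J+1$ steps. Thus $G$ is realized on $\mathcal B(R)$ with error $2^{-h}R^8=R^{-4}$ and length $O(h)$.

For a general affine instruction of $\Pi$, first raise any singular value below $1/R$ to $1/R$. This realizes the instruction on $\mathcal B(2^{K+1})$ with error $2^{O(K)}/R$.

*The square shear.* Put $t=R^{-1/2}$ and $D=2^{-K-2}\operatorname{diag}(1,t)$. Then $\|D^{-1}\|\le R$, and $D$ maps $\mathcal B(2^{K+1})$ into $\mathcal B(1/2)$. Moreover,

$$\mathsf S_{x^2}=D^{-1}\circ(\iota+Q)\circ D,\qquad Q(u,v)=(0,\;2^{K+2}t\,u^2).$$

Realize the three factors in turn, using Lemma 10 for the middle one. The error before applying $D^{-1}$ is $2^{O(K)}t^2$, and the final error is $2^{O(K)}t$.

Every instruction is now realized on $\mathcal B(2^{K+1})$ with error $2^{O(K)-h/24}$ and length $O(h^2)$. Every instruction is also $2^{O(K)}$-Lipschitz on that ball. The lemma follows from (P) with $r=1$. ∎

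## Appendix C. Proofs of Lemmas 7 and 8

### C.1 Shearing by a derivative

With only two coordinates, there is no room to store the intermediate values of a long composition. We can nevertheless shear by its derivative. We run the composition reversibly, make a small translation, and run it backwards.

**Lemma 12.** *Let $k\le K$, and let $f_1,\dots,f_k\in C^2(\mathbb R)$ satisfy $|f_j(0)|,|f_j'|,|f_j''|\le2^K$. Put $F=f_k\circ\cdots\circ f_1$. Then $\mathsf S_{F'}$ is approximated within $2^{-K}$ on $\mathcal B(2^K)$ by a composition of $2k$ shears $\mathsf S_{\pm f_j}$ and $O(k)$ affine maps. All coefficients and states have magnitude at most $2^{\operatorname{poly}(K)}$. On input $(x,y)$, each $f_j$ is evaluated only within distance $1$ of $f_{j-1}\circ\cdots\circ f_1(x)$.*

*Proof.* For $\eta\in[0,1]$, let

$$H_j(x,y)=(f_j(x)+\eta y,\;x),\qquad H=H_k\circ\cdots\circ H_1,$$

and let $u$ be the first coordinate of $H$. By the chain rule, the partial compositions and their first two derivatives in $(x,y,\eta)$ are bounded by $2^{\operatorname{poly}(K)}$ on $\mathcal B(2^K)\times[0,1]$.

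At $\eta=0$, the first coordinate after $j$ steps is $f_j\circ\cdots\circ f_1(x)$. We can therefore fix $\eta=2^{-\operatorname{poly}(K)}$ such that, on $\mathcal B(2^K)$, these coordinates change by at most $1/2$ and

$$|\partial_xu(x,y)-F'(x)|\le2^{-K-1}.$$

The inverse of $H_j$ is $H_j^{-1}(a,b)=(b,(a-f_j(b))/\eta)$. Thus $H_j$ and $H_j^{-1}$ each consist of one shear $\mathsf S_{\pm f_j}$ and two linear maps. The partial compositions of the inverses have first and second derivatives bounded by $2^{\operatorname{poly}(K)}$ on the whole plane.

The Jacobian determinant of $H$ is the constant $J=(-\eta)^k$. Cramer's rule gives $(DH)^{-1}(0,J)=(-\partial_yu,\partial_xu)$. By Taylor's theorem,

$$H^{-1}\big(H(\xi)+(0,tJ)\big)=\xi+t\big(-\partial_yu(\xi),\,\partial_xu(\xi)\big)+O\big(t^2\,2^{\operatorname{poly}(K)}\big).$$

Apply this at $\xi=(x,ty)$, and divide the second coordinate of the result by $t$. We obtain

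$$\big(x,\;y+\partial_xu(x,ty)\big)+O\big(t\,2^{\operatorname{poly}(K)}\big).$$

Choose $t=2^{-\operatorname{poly}(K)}$ so that the last term is at most $2^{-K-1}$, and so that each state of the backward pass is within $1/2$ of the corresponding forward state. The bound on the states follows from the bounds on the coefficients and on $f_j(0),f_j'$. ∎

### C.2 Proof of Lemma 7

We first approximate $\mathsf S_{\sin}$ by a square program, within $2^{-B}$ on $\mathcal B(2^B)$, for a large integer $B$.

Let $f$ be a fixed $C^2$ function with bounded first and second derivatives that equals $x^2-2$ on $[-3,3]$. Then $f(2\cos\alpha)=2\cos2\alpha$. Put $k=3B$ and $N=2^k$. For $|x|\le N/2$,

$$F(x):=-\tfrac12f^k(2x/N)=-\cos\big(N\arcsin(x/N)\big).$$

Hence

$$F'(x)=\sin x+O\big((1+|x|)^3N^{-2}\big).$$

Apply Lemma 12 to this composition, with parameter $O(B)$. The orbit of $2x/N$ under $f$ stays in $[-2,2]$, so $f$ is evaluated only on $[-3,3]$. We may therefore replace it by $x^2-2$ without changing any state. This gives the required square program. It has size $\operatorname{poly}(B)$, and its states are bounded by $2^{\operatorname{poly}(B)}$.

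Now let $\Pi$ be a sine program of size at most $K$. On $\mathcal B(2^K)$ its states are bounded by $2^{O(K^2)}$. Replace every $\mathsf S_{\sin}$ by the program above with $B=CK^2$. By (P), the resulting square program is within $2^{-K-1}$ of $\Pi$ on $\mathcal B(2^K)$. It has size $\operatorname{poly}(K)$, and its states on these inputs are bounded by $2^{\operatorname{poly}(K)}$. Lemma 11 completes the proof. ∎

### C.3 Proof of Lemma 8

Let $\Delta(x)=\operatorname{dist}(x,2\pi\mathbb Z)$. For $x\notin\mathbb Z$,

$$\operatorname{bit}(x)=\tfrac12\big(1-\Delta'(\pi x)\big).\tag{9}$$

Given $B$, we approximate $\Delta'$ at all points at distance at least $2^{-B}$ from $\pi\mathbb Z$.

**Widening the gap.** Define

$$g_\pm(x)=x+\operatorname{Im}\log\big(1\mp\tfrac13e^{-2ix}\big)=x+\sum_{j\ge1}\frac{(\pm1/3)^j}{j}\sin2jx .$$

These are the continuous arguments of $\cos x+2i\sin x$ and $2\cos x+i\sin x$. So they are mutually inverse odd increasing maps, they commute with translation by $\pi$, and $\tan g_+(x)=2\tan x$. In particular they commute with $\Delta$, which gives

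$$\Delta=g_-^B\circ\Delta\circ g_+^B .\tag{10}$$

If $\operatorname{dist}(x,\pi\mathbb Z)\ge2^{-B}$, then $\operatorname{dist}(g_+^B(x),\pi\mathbb Z)\ge\pi/4$. The middle factor in (10) is thus needed only far from its corners.

**The middle factor.** Let $\chi(u)=(3u-u^3)/2$. It is odd and preserves $[0,1]$, where

$$1-\chi(u)=\tfrac12(1-u)^2(2+u)\le\tfrac32(1-u)^2 .$$

Hence $0\le1-\chi^l(u)\le(3/4)^{2^l}$ on $[1/2,1]$. The function

$$\tilde\Delta(x)=\frac\pi2+\int_{\pi/2}^x\chi^l(\sin u)\,du$$

is an even trigonometric polynomial of degree $3^l$ with bounded coefficients. It agrees with $\Delta$ at $\pm\pi/2$. On $\{|\sin x|\ge1/2\}$ it is therefore within $O((3/4)^{2^l})$ of $\Delta$ in the $C^1$ norm.

**The composition.** Choose $l$ with $CB^2\le2^l<2CB^2$, and truncate the series of $g_\pm$ after $CB^2$ terms. Let $F$ be the right-hand side of (10) with these truncations and with $\tilde\Delta$ in the middle.

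Apply (P) to the $2B+1$ tangent maps $(x,v)\mapsto(f(x),f'(x)v)$ of the factors $f$ in (10), starting at $(x,1)$. They are $2^{O(B)}$-Lipschitz within distance $\pi/12$ of the exact orbit. For $C$ large enough, this gives

$$|F'(x)-\Delta'(x)|\le2^{-B}\quad\text{whenever }\operatorname{dist}(x,\pi\mathbb Z)\ge2^{-B}.$$

Each factor $f$ of $F$ is an affine function plus a trigonometric polynomial of degree $\operatorname{poly}(B)$ with bounded coefficients. So $\mathsf S_{\pm f}$ is exactly a sine program of size $\operatorname{poly}(B)$. Lemma 12 and (9) now give a sine program of size $\operatorname{poly}(B)$ that is within $O(2^{-B})$ of $\mathsf S_{\rm bit}$ at every $(x,y)\in\mathcal B(2^B)$ with $\operatorname{dist}(x,\mathbb Z)\ge2^{-B}$.

Finally, consider a bit program of size at most $K$ and a $K$-safe input in $\mathcal B(2^K)$. Its states are bounded by $2^{O(K^2)}$. Each $\mathsf S_{\rm bit}$ acts as a translation within distance $2^{-K-1}$ of the state to which it is applied. Replace each $\mathsf S_{\rm bit}$ by the sine program above with $B=CK^2$, and apply (P) with $r=2^{-K-1}$. ∎

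## Appendix D. Proofs of Corollaries 3 and 4

### D.1 Proof of Corollary 3

The network $g$ has at most $W$ layers, and each is $2^{O(W)}$-Lipschitz. So its hidden values, and its sensitivity to errors in the input, the parameters and the hidden values, are bounded by $2^{O(W^2)}$.

Evaluate $g$ in fixed-point arithmetic with $O(W^2+\log(1/\varepsilon))$ bits, and clip the result to $[0,1)^{d_y}$. This gives a circuit of size $\operatorname{poly}(W+\log(1/\varepsilon))$ whose $L^p$ error is at most $\varepsilon/2$. Apply Theorem 2 and (1) with $\eta=(\varepsilon/8)^p/(2d_y)$. ∎

### D.2 Proof of Corollary 4

**Upper bound.** Divide the cube into $O(\varepsilon^{-d_x/s})$ equal dyadic cubes, so that on each of them the target is within $\varepsilon/(4d_y)$ of a Taylor polynomial of fixed degree. The coefficients of each polynomial can be rounded to $O(\log(1/\varepsilon))$ bits.

A Boolean computation goes through the cubes in order. For each cube it tests the leading input digits and, if they match, copies that cube's coefficients into a buffer. At the end it evaluates the buffered polynomial and clips the result. With sufficient precision its $L^p$ error is at most $\varepsilon/2$, and

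$$m\le C\log^C(1/\varepsilon),\qquad T\le C\varepsilon^{-d_x/s}\log^C(1/\varepsilon).$$

Apply Theorem 2 with $\eta$ as in Section D.1.

**Lower bound.** Place $k\asymp\varepsilon^{-d_x/s}$ disjoint rescaled copies of a smooth nonnegative bump on a regular grid. Give them height a small constant times $k^{-s/d_x}$, so that every sum of a subset belongs to the Hölder class. By the Gilbert–Varshamov bound, there are $2^{ck}$ subsets that differ pairwise in at least $k/8$ bumps. If the constant in the choice of $k$ is small enough, the corresponding functions are pairwise more than $2\varepsilon$ apart in $L^1$, and hence in $L^p$.

There are at most $(2|\mathbb A|)^W$ networks over $\mathbb A$ with at most $W$ parameters, because there are at most $2^W$ possible lists of hidden dimensions. Each network is within $\varepsilon$ of at most one of our functions. So $W\ge c\,\varepsilon^{-d_x/s}$. At fixed width, $W$ is at most a constant times the depth. ∎
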